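\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}
\newcommand{\bTheta}{\boldsymbol{\Theta}}
\newcommand{\bGamma}{\boldsymbol{\Gamma}}

\begin{document}
\title{The Price of Computable Generalization Bounds for Kolmogorov--Arnold Networks}
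\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang and Zhou \cite{zz} bounded the generalization error of a Kolmogorov--Arnold Network (KAN) through the $l_1$ norms of its coefficients and the Lipschitz constants of its layers. For a multi-layer perceptron these constants are spectral norms, so the analogous bound can be evaluated after training. We ask whether any efficient procedure can deliver the KAN bound, and we determine how much of it must be given up. To each piecewise polynomial basis we attach an explicit constant $\kappa_0\geq1$. For every $\theta>\kappa_0$, a polynomial-time algorithm reads a network of depth $L$ and its $n$ training points and outputs a valid generalization bound. Up to logarithmic factors and an additive $\sqrt{L/n}$, it is at most the norm-based bound with each Lipschitz constant multiplied by $\theta$. For $1\leq\theta<\kappa_0$, no polynomial-time bound computed from the network and the sample can do this unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Every such bound is at least $0.9$ on some networks of logarithmic depth for which the inflated norm-based bound is nearly $n^{-1/2}$. For splines on a uniform grid of $G$ cells, $\kappa_0\asymp\sqrt{\log G/\log\log G}$. This is exponentially smaller than the best factor to which the Lipschitz constant of one layer can be approximated, which we show to be of order $\sqrt{G/\log G}$.
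\end{abstract}

\section{Introduction}
By the Kolmogorov--Arnold representation theorem, addition and continuous univariate functions suffice to express every continuous function on a cube. The KANs of Liu et al.\ \cite{liu} build a deep architecture from these two operations, expanding each univariate function in a basis $\bg=(g_1,\dots,g_b)^\top$. A KAN is a composition $f=\bPsi_L\circ\cdots\circ\bPsi_1$ of layers of the form
\begin{equation}\label{eq-layer}
\bPsi(\bh)=\mb a+\sum_{j=1}^d\mb A_j\,\bg(h_j),\qquad \bh\in\R^d,\quad \mb a\in\R^{d'},\quad \mb A_j\in\R^{d'\times b}.
\end{equation}
The case $b=1$ is a layer of a multi-layer perceptron (MLP).

The generalization bound of Zhang and Zhou \cite{zz} depends on the widths only logarithmically. Its main ingredient is the product over layers of
\[
\rho^*(\bPsi)=\sup_{\bh\neq\bh'}\frac{\|\bPsi(\bh)-\bPsi(\bh')\|_2}{\|\bh-\bh'\|_2}.
\]
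They track the resulting complexity measure during training and suggest it as a regularizer. Their experiments replace $\rho^*$ by an upper estimate \cite[Remark 5]{zz}, and whatever that estimate loses is lost again at every layer.

When $b=1$, nothing needs to be lost, since $\rho^*$ is a multiple of a spectral norm. This leads to our question. \emph{Given a trained KAN and its training sample, can one efficiently output a valid generalization bound as good as the norm-based one?} The algorithm is not required to compute Lipschitz constants. It may use Jacobians, margins, noise stability or any other statistic of the network and the data. Hardness of computing $\rho^*$ therefore does not settle the question, and the two problems turn out to have different answers.

\subsection{Contributions}
The answers are given by two constants $1\leq\kappa_0\leq\kappa$ of the basis, defined in (\ref{eq-kappa}).
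\begin{itemize}
\item Theorem \ref{thm-upper} gives a polynomial-time generalization bound that loses a factor $\theta$ per layer, for any $\theta>\kappa_0$.
\item Theorem \ref{thm-lower}, our main result, shows that no polynomial-time bound loses less than $\kappa_0$ per layer unless $\mathrm{NP}\subseteq\mathrm{BPP}$. It assumes nothing about the form of the bound.
\item Theorem \ref{thm-layer} shows that $\kappa$ is the approximation threshold for $\rho^*$ itself.
\item Theorem \ref{thm-spline} evaluates both constants. For uniform splines with $G$ cells, $\kappa_0\asymp\sqrt{\log G/\log\log G}$ and $\kappa\asymp\sqrt{G/\log G}$. Already for the basis $(x,\max\{x,0\})$, both equal $\sqrt{2\pi/(\pi+2)}>1$.
\end{itemize}

\subsection{Related works}
The bound in \cite{zz} extends the spectrally normalized bound of Bartlett, Foster and Telgarsky \cite{bft}. Nagarajan and Kolter \cite{nk} and Wei and Ma \cite{wm19,wm20} showed that global Lipschitz constants can be replaced by sensitivities at the training points. The statistical half of Theorem \ref{thm-upper} adapts the all-layer margin argument of \cite{wm20}. What we add is an algorithm that certifies the required sensitivities with the optimal guarantee relative to $\rho^*$.

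Gastpar et al.\ \cite{gnsw} prove information-theoretic limits on the tightness of generalization bounds. Our obstruction is computational, since a small valid bound exists on our hard instances. Cryptographic hiding has been used in learning theory to separate efficient from inefficient sample complexity \cite{dgr} and to plant undetectable backdoors \cite{gkvz}. We use its simplest form, an additive random mask. We know of no earlier computational threshold for matching a norm-based generalization bound.

The Lipschitz constant of a whole ReLU network is hard to compute \cite{vs} and to approximate \cite{jd}, and semidefinite upper bounds for it are given in \cite{lipsdp}. For a KAN layer, Tankman \cite{tankman} gives a closed formula in the $l_\infty$ norm. In the Euclidean norm we are led to an operator norm problem. Bhattiprolu, Lee and Naor \cite{bln} relate such problems to type and cotype, and sharp hardness thresholds for other geometric objectives appear in \cite{grsw,brs,peregudin}.

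We borrow three tools from this literature. The Gaussian analysis of a semidefinite dual follows Ben-Tal and Nemirovski \cite{btn}. Encoding consistency by linear equations and then applying the central limit theorem follows \cite{grsw,brs}. Multiplicativity of a nonnegative mixed norm under tensor products is the idea behind the parallel repetition theorem of Dinur and Steurer \cite{ds}. The reduction in \cite{brs} has an outer $L_1$ norm, which discounts vectors concentrated on a few blocks. Our outer norm is Euclidean, and Lemma \ref{lem-gap} has to control those vectors too.

Section \ref{sec-analysis} states the upper and lower bounds. Section \ref{sec-spline} evaluates them for splines, and Section \ref{sec-discuss} lists open questions. All proofs are in the appendix.

\section{Statistical Analysis}\label{sec-analysis}
Let $S=((\bx_i,y_i))_{i=1}^n$ be an independent sample from a distribution $P$ under which $\|\bx\|_2\leq D$, where $D$ is a known positive integer. For a loss $\cL$, put
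\[
R(f)=\E\,\cL(f(\bx),y),\qquad R_n(f)=\frac1n\sum_{i=1}^n\cL(f(\bx_i),y_i).
\]
Data and network coefficients are rational, so that an algorithm can read them. We write $N\geq2$ for the encoding length of $(f,D)$, with all coefficient matrices written in full.

Fix $\delta\in(0,1/10]$. A \emph{bound} is a possibly randomized procedure $U$ that maps $(f,S,D)$ to a number. It is \emph{valid} for $\cL$ if, for all $n$, $D$ and $P$ as above and every rule $S\mapsto\widehat f$,
\[
\Pr\big\{R(\widehat f)-R_n(\widehat f)>U(\widehat f,S,D)\big\}\leq\delta.
\]
In particular, a bound that holds for all networks simultaneously with probability $1-\delta$ is valid.

\subsection{Notation and definitions}
For matrices, $\|\cdot\|_1$ is the entrywise $l_1$ norm and $\|\cdot\|_2$ is the Frobenius norm. The symbols $\xi_1,\xi_2,\dots$ denote independent standard normal variables, and $\gamma_K=\E\max_{k\leq K}\xi_k^2$. Recall that $\gamma_K\sim2\log K$. The basis is fixed throughout, while the depth and widths belong to the input.

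\begin{assumption}\label{as-basis}
The map $\bg:\R\to\R^b$ is $c$-Lipschitz, has linearly independent components and satisfies $\bg(0)=\mb 0$. It is piecewise polynomial with finitely many pieces, and its knots and coefficients are rational.
\end{assumption}

The condition $\bg(0)=\mb 0$ is a normalization, since layers have intercepts. For $\beta\in\R^b$ and $t\in\R$, let $\psi_\beta=\beta^\top\bg$ and define the norms
\[
|\beta|_t=\sup_{x\neq t}\frac{|\psi_\beta(x)-\psi_\beta(t)|}{|x-t|},\qquad \|\beta\|_{\Lip}=\sup_t|\beta|_t.
\]
The first is the largest absolute slope of a chord with one end at $t$. Set
\begin{equation}\label{eq-kappa}
\kappa_0^2=\sup_t\,\sup_{(\beta_i)}\frac{\sum_i|\beta_i|_t^2}{\E\|\sum_i\xi_i\beta_i\|_{\Lip}^2},\qquad
\kappa^2=\sup_{(\beta_i)}\frac{\sum_i\|\beta_i\|_{\Lip}^2}{\E\|\sum_i\xi_i\beta_i\|_{\Lip}^2},
\end{equation}
where $(\beta_i)$ ranges over finite families that are not all zero. Then $1\leq\kappa_0\leq\kappa<\infty$. The number $\kappa$ is the Gaussian cotype-2 constant of the span of the basis under the Lipschitz norm.

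Let $\mb a_l$ be the intercept of $\bPsi_l$, let $\mb B_l$ be the matrix of all its coefficients including $\mb a_l$, and put $B_l=\|\mb B_l\|_1$. For nonnegative $\boldsymbol\rho=(\rho_1,\dots,\rho_L)$, define
\[
H_0=D,\qquad H_l=\|\mb a_l\|_2+\rho_lH_{l-1},\qquad w_l=\prod_{j=l+1}^L\rho_j,
\]
and
\[
\cC(f;\boldsymbol\rho)=\Big(\sum_{l=1}^L\big\{B_l(1+H_{l-1})w_l\big\}^{2/3}\Big)^{3/2}.
\]
This is nondecreasing in each $\rho_l$. We write $\cC_\theta(f)$ for its value at $\rho_l=\theta\rho^*(\bPsi_l)$.

\begin{remark}\label{rem-zz}
The quantity $\cC_1(f)$ is our version of the complexity $\tilde\alpha^{3/2}$ of \cite{zz}, evaluated at the true Lipschitz constants. We use $H_{l-1}$ where they use $H_l$, because the basis functions of layer $l$ act on the output of layer $l-1$. The added $1$ pays for the intercept, and the Lipschitz constant of the basis is absorbed into constants. Finally, $D$ bounds one covariate vector, whereas in \cite{zz} it bounds the data matrix.
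\end{remark}

\subsection{Risk analysis: a bound computable in polynomial time}
We begin with a formula for the Lipschitz constant.

\begin{proposition}\label{prop-lip}
Under Assumption \ref{as-basis}, the layer (\ref{eq-layer}) satisfies
\[
\rho^*(\bPsi)^2=\max_{\|\bu\|_2=1}\sum_{j=1}^d\|\mb A_j^\top\bu\|_{\Lip}^2.
\]
\end{proposition}

For a generalization bound, it suffices to certify the Lipschitz inequality when one of its two points is known. We call that point the \emph{anchor}.

\begin{proposition}\label{prop-sdp}
Suppose Assumption \ref{as-basis} holds and $\theta>\kappa_0$. Given a layer $\bPsi$ and a rational anchor $\bz$, a deterministic polynomial-time algorithm returns a number $r\leq\theta\rho^*(\bPsi)$ such that
\[
\|\bPsi(\bh)-\bPsi(\bz)\|_2\leq r\|\bh-\bz\|_2\qquad\text{for all }\bh\in\R^d.
\]
\end{proposition}

We apply this at the origin and at the hidden representations of the training points.

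\begin{assumption}\label{as-loss}
The loss takes values in $[0,1]$ and is $1$-Lipschitz in its first argument for the Euclidean norm.
\end{assumption}

\begin{theorem}\label{thm-upper}
Suppose Assumptions \ref{as-basis} and \ref{as-loss} hold and $\theta>\kappa_0$. There is a valid bound $U$, computable in deterministic polynomial time, such that on every input
\begin{equation}\label{eq-target}
U(f,S,D)\leq C\,\frac{\{\cC_\theta(f)+\sqrt L\}\log^{3/2}(nN)}{\sqrt n},
\end{equation}
where $C$ depends only on $\bg$, $\theta$ and $\delta$. If running time is ignored, the right side of (\ref{eq-target}) is a valid bound already for $\theta=1$.
\end{theorem}

\subsection{Risk analysis: a lower bound for all efficient procedures}
The lower bound rests on the fact that a strong contraction cannot be told apart from a layer with two fixed points, even when one fixed point is known.

\begin{proposition}\label{prop-fixed}
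Suppose Assumption \ref{as-basis} holds and $1\leq\theta<\kappa_0$. There are a constant $q\in(0,1)$ and a polynomial-time algorithm that turns a 3-CNF formula $\varphi$ into layers $\bTheta:\R^d\to\R^d$ and $\Xi:\R^d\to\R$, a rational vector $\mb t\in\R^d$ and a rational $d\times k$ matrix $\mb W$. They satisfy $\bTheta(\mb t)=\mb t$, $\Xi(\mb t)=0$ and the following.
\begin{itemize}
\item[(a)] If $\varphi$ is satisfiable, then for some $\mb e\in\{0,1\}^k$ the point $\bh=\mb t+\mb W\mb e$ has $\bTheta(\bh)=\bh$ and $\Xi(\bh)=1$.
\item[(b)] If $\varphi$ is unsatisfiable, then $\theta\rho^*(\bTheta)\leq q$.
\end{itemize}
\end{proposition}

We place many copies of $\bTheta$ after a first layer that stores a large table. In case (b), the copies damp the contribution of the table and the complexity is small. In case (a), the table can send training points to one fixed point and unseen points to the other. Random masks make such a table indistinguishable from a harmless one.

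\begin{theorem}\label{thm-lower}
Suppose Assumption \ref{as-basis} holds, $1\leq\theta<\kappa_0$ and $\eta>0$. There is a constant $A$ for which the following holds unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Let $U$ be any randomized polynomial-time bound that is valid for $\cL(u,y)=\min\{1,|u-y|\}$. Then for infinitely many $n$ there is an input $(f,S,D)$ with $n$ sample points such that
\begin{equation}\label{eq-hard}
L\leq A\log n,\qquad N\leq n^A,\qquad R_n(f)=0,\qquad \cC_\theta(f)\leq n^\eta,
\end{equation}
and yet $U(f,S,D)\geq0.9$ with probability greater than $1/2$.
\end{theorem}

On these inputs the right side of (\ref{eq-target}) is at most $n^{-1/2+\eta+o(1)}$. Thus, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the infimum of the factors $\theta\geq1$ for which (\ref{eq-target}) is attainable in polynomial time is exactly $\kappa_0$.

\begin{remark}
The estimate in Step 2 of the proof is insensitive to the differences listed in Remark \ref{rem-zz}. Theorem \ref{thm-lower} therefore also holds with the original $\tilde\alpha^{3/2}$ of \cite{zz}, evaluated at $\rho_l=\theta\rho^*(\bPsi_l)$, in place of $\cC_\theta(f)$.
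\end{remark}

\begin{remark}
The theorem concerns bounds that hold however the network was obtained, as those of \cite{bft,zz} do. It does not apply to validation on held-out data, or to bounds that use knowledge of the training algorithm and its initialization.
\end{remark}

The direct approach would be to estimate each $\rho^*(\bPsi_l)$ and substitute the estimates into $\cC$. The next result gives the exact cost of that approach.

\begin{theorem}\label{thm-layer}
Under Assumption \ref{as-basis}, consider the problem of finding a number in $[\rho^*(\bPsi),\theta\rho^*(\bPsi)]$ for a given layer $\bPsi$. It is solvable in polynomial time if $\theta>\kappa$ and is NP-hard if $1\leq\theta<\kappa$.
\end{theorem}

\section{Spline Bases}\label{sec-spline}
The constants in (\ref{eq-kappa}) depend only on the span of the basis modulo constants. We evaluate them for splines of degree $p\geq1$ and smoothness $C^{p-1}$ on an interval divided into $G$ equal cells, extended by constants outside the interval.

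\begin{theorem}\label{thm-spline}
For this spline space, as $G\to\infty$,
\[
\kappa_0\asymp\sqrt{\frac{\log G}{\log\log G}},\qquad \kappa\asymp\sqrt{\frac{G}{\log G}},
\]
with implied constants depending only on $p$. When $p=1$, $\kappa^2=G/\gamma_G$ for every $G$. For the basis $(x,\max\{x,0\})$,
\[
\kappa_0=\kappa=\sqrt{2\pi/(\pi+2)}=1.105\ldots
\]
\end{theorem}

The difference between the two orders has a simple source. A chord with two free ends can isolate any of the $G$ cells. A chord with one end fixed averages the derivative over an interval starting at the anchor, so it distinguishes only about $\log G$ scales.

\begin{remark}
For comparison, represent the identity on $[0,1]$ in the basis of hat functions. The coefficient vector has norm of order $\sqrt G$ and each hat function has Lipschitz constant $G$. The estimate in \cite[Remark 5]{zz} is then of order $G^2$, while $\rho^*=1$.
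\end{remark}

\section{Discussions}\label{sec-discuss}
When $\kappa_0>1$ and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the norm-based bound for KANs is stronger, on some networks, than anything an efficient procedure can certify from the network and the sample. The loss is a factor $\kappa_0$ per layer. For uniform splines it grows very slowly with the grid, provided that the procedure uses the training points as anchors.

Several questions remain. (i) We leave the endpoint $\theta=\kappa_0$ open. (ii) The lower bound is a worst-case statement, and we have run no experiments. It would be useful to measure the bound of Theorem \ref{thm-upper} on trained networks, and to find a method cheaper than one semidefinite program per layer and training point. (iii) Assumption \ref{as-basis} permits exact arithmetic. We expect the same thresholds for Fourier, radial and SiLU-augmented bases, but have not carried out the precision analysis. (iv) It is open whether a similar obstruction applies to a procedure that also sees the initialization of gradient descent.

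\appendix
\section{Appendix}

\subsection{Comparison with MLPs}
If $b=1$, then $\|\beta\|_{\Lip}$ is a multiple of $|\beta|$, so $\kappa_0=\kappa=1$. Proposition \ref{prop-lip} reduces to a spectral norm and the lower bounds are empty, as they must be for the bound of \cite{bft}. The basis $(x,\max\{x,0\})$ gives layers of the form $\bh\mapsto\mb a+\mb A\bh+\mb A'\,\mathrm{ReLU}(\bh)$. Treating a ReLU layer together with a trainable linear shortcut as a single layer is thus enough to make the norm-based bound unattainable in polynomial time, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

\subsection{Auxiliary lemmas}
We use the following form of the PCP theorem \cite[Section 2.1]{feige}. There are $\delta_0\in(0,1)$ and a polynomial-time transformation of 3-CNF formulas into formulas in which each clause has three distinct variables and each variable occurs in five clauses. Satisfiable formulas remain satisfiable. If the original formula is unsatisfiable, every assignment violates at least a fraction $\delta_0$ of the new clauses.

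For finite sets $V,\Sigma$ and a map $\sigma:V\to\Sigma$, let $\mb e_\sigma\in\{0,1\}^{V\times\Sigma}$ be the indicator of the graph of $\sigma$. For $\bu\in\R^{V\times\Sigma}$, put
\[
\|\bu\|_{2,1}^2=\sum_v\Big(\sum_a|u_{v,a}|\Big)^2,\qquad \|\bu\|_{2,\infty}^2=\sum_v\max_a u_{v,a}^2.
\]
These two norms are dual to each other.

\begin{lemma}\label{lem-gap}
For every $\epsilon>0$ there are a finite set $\Sigma$ and a polynomial-time algorithm that turns a 3-CNF formula $\varphi$ into a set $V$ and a rational symmetric matrix $\mb M$ indexed by $V\times\Sigma$, with $0\preceq\mb M\preceq\mb I$, such that:
\begin{itemize}
\item[(a)] if $\varphi$ is satisfiable, then $\mb M\mb e_\sigma=\mb e_\sigma$ for some $\sigma:V\to\Sigma$;
\item[(b)] otherwise, $\|\mb M\bu\|_{2,\infty}^2\leq\epsilon\|\bu\|_2^2$ for all $\bu$.
\end{itemize}
\end{lemma}

\begin{proof}
\textbf{Step 1: a diagonally dominant matrix.} Apply the transformation above. Let $V_0$ be the set of clauses and $m=|V_0|$. Identify the satisfying assignments of each clause with $\Sigma_0=\{1,\dots,7\}$, and write $a(x)$ for the value that the assignment $a$ gives to the variable $x$. Define a symmetric matrix $\mb E\succeq0$ by
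\[
\bu^\top\mb E\bu=\sum_{\{v,v'\}}\ \sum_{x\in v\cap v'}\ \sum_{i=0}^1\Big(\sum_{a:a(x)=i}u_{v,a}-\sum_{a:a(x)=i}u_{v',a}\Big)^2
+\frac1m\sum_{\{v,v'\}}\Big(\sum_a u_{v,a}-\sum_a u_{v',a}\Big)^2.
\]
Here $\{v,v'\}$ ranges over pairs of distinct clauses and $x$ over their common variables.

Each index $(v,a)$ occurs in $12$ squares of the first kind, each with at most $8$ terms. It occurs in $m-1$ squares of the second kind, each with $14$ terms. The absolute row sums of $\mb E$ are therefore at most $96+14=110$. So $\mb M_0=\mb I-\mb E/110$ is diagonally dominant with nonnegative diagonal, and $0\preceq\mb M_0\preceq\mb I$. Its entries between different clauses are nonnegative. A satisfying assignment gives a map $\sigma_0$ with $\mb E\mb e_{\sigma_0}=0$, hence $\mb M_0\mb e_{\sigma_0}=\mb e_{\sigma_0}$.

Let $|\mb M_0|=(m_{ij})$ be the entrywise absolute value. Then
\[
\bu^\top|\mb M_0|\bu=\sum_{i<j}m_{ij}(u_i+u_j)^2+\sum_i\Big(m_{ii}-\sum_{j\neq i}m_{ij}\Big)u_i^2.
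\]
By diagonal dominance, $|\mb M_0|=\mb F^\top\mb F$ for a matrix $\mb F$ with nonnegative entries.

\textbf{Step 2: a constant gap.} Suppose $\varphi$ is unsatisfiable. We claim that
\begin{equation}\label{eq-base}
\|\mb F\bu\|_2^2\leq\lambda\|\bu\|_{2,1}^2\quad\text{for all }\bu\geq0,\qquad \lambda=1-\delta_0/330.
\end{equation}
Fix the block sums $z_v=\sum_a u_{v,a}$, and let $\bar z$ be their mean. The left side is convex in $\bu$, so we may assume that block $v$ is supported on a single assignment $\sigma(v)$. The off-diagonal entries within a block then play no role, and
\[
\|\mb F\bu\|_2^2=\bu^\top\mb M_0\bu=\sum_v z_v^2-\bu^\top\mb E\bu/110.
\]
Let $V'$ be the set of clauses whose assignment conflicts with that of another clause. The assignments outside $V'$ are mutually consistent, so $|V'|\geq\delta_0m$. A conflicting pair contributes at least $z_v^2+z_{v'}^2$ to the first sum defining $\mb E$, and the second sum equals $\sum_v(z_v-\bar z)^2$. Hence
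\[
\bu^\top\mb E\bu\geq\sum_{v\in V'}z_v^2+\sum_v(z_v-\bar z)^2\geq\tfrac12|V'|\bar z^2.
\]
It follows that $\sum_v z_v^2=m\bar z^2+\sum_v(z_v-\bar z)^2\leq(3/\delta_0)\,\bu^\top\mb E\bu$, which proves (\ref{eq-base}).

\textbf{Step 3: tensor powers.} Suppose a nonnegative matrix $\mb F'$ satisfies (\ref{eq-base}) with constant $\lambda'$. Let $\bu\geq0$ have entries $u_{v,a,v',a'}$, with blocks indexed by $(v,v')$, and let $\bu_{v,a}$ be its slice at $(v,a)$. Apply (\ref{eq-base}) once for each row $i$ of $\mb F'$ to get
\begin{align*}
\|(\mb F\otimes\mb F')\bu\|_2^2
&\leq\lambda\sum_i\sum_v\Big(\sum_a(\mb F'\bu_{v,a})_i\Big)^2\\
&=\lambda\sum_v\Big\|\mb F'\sum_a\bu_{v,a}\Big\|_2^2\leq\lambda\lambda'\|\bu\|_{2,1}^2.
\end{align*}
Choose a constant $r$ with $\lambda^r\leq\epsilon$, and set $V=V_0^r$, $\Sigma=\Sigma_0^r$ and $\mb M=\mb M_0^{\otimes r}$. Part (a) holds with $\mb e_\sigma=\mb e_{\sigma_0}^{\otimes r}$. In the unsatisfiable case, every real vector $\bu$ satisfies
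\[
\|\mb M\bu\|_2^2\leq\bu^\top\mb M\bu\leq|\bu|^\top|\mb M_0|^{\otimes r}|\bu|=\big\|\mb F^{\otimes r}|\bu|\big\|_2^2\leq\epsilon\|\bu\|_{2,1}^2.
\]
Since $\mb M$ is symmetric, (b) follows by duality.
\end{proof}

\begin{lemma}\label{lem-layer}
Let $Y$ be a centered random vector in $\mathbb Q^b$, defined on a finite set $\Omega$ with the uniform measure. Let $Z$ be a centered Gaussian vector with the same covariance, and fix $t\in\mathbb Q$ and $\eta>0$. Take $V,\Sigma,\mb M$ from Lemma \ref{lem-gap}, and define a layer $\bGamma:\R^{V\times\Omega^\Sigma}\to\R^{V\times\Sigma}$ by
\[
\bGamma(\bh)_{v,a}=\frac1{|\Omega^\Sigma|}\sum_{\omega\in\Omega^\Sigma}Y(\omega_a)^\top\{\bg(h_{v,\omega})-\bg(t)\}.
\]
If $\epsilon$ is small enough in terms of $\bg$, $Y$ and $\eta$, then $|\Omega^\Sigma|\,\rho^*(\mb M\bGamma)^2$ is at least $\E\|Y\|_{\Lip}^2$ when $\varphi$ is satisfiable, and at most $\E\|Z\|_{\Lip}^2+2\eta$ otherwise.
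\end{lemma}

\begin{proof}
Let the $Y_a$ be independent copies of $Y$. By Proposition \ref{prop-lip},
\begin{equation}\label{eq-Gamma}
|\Omega^\Sigma|\,\rho^*(\mb M\bGamma)^2=\max_{\|\bu\|_2=1}\sum_v\E\Big\|\sum_a(\mb M\bu)_{v,a}Y_a\Big\|_{\Lip}^2.
\end{equation}
In the satisfiable case, take $\bu=\mb e_\sigma/\sqrt{|V|}$.

For the other case, consider any sequence of unit vectors $\bz$, of arbitrary dimensions, with $\|\bz\|_\infty\to0$. By Lindeberg's theorem, $\sum_a z_aY_a$ converges in law to $Z$. Its fourth moments are bounded, so $\E\|\sum_a z_aY_a\|_{\Lip}^2\to\E\|Z\|_{\Lip}^2$. Hence there is $\alpha>0$ such that this expectation is at most $\E\|Z\|_{\Lip}^2+\eta$ for all unit $\bz$ with $\|\bz\|_\infty\leq\alpha$. For the remaining unit vectors it is at most $c^2\E\|Y\|_2^2$, since $\|\cdot\|_{\Lip}\leq c\|\cdot\|_2$. With $C_\eta=c^2\E\|Y\|_2^2/\alpha^2$, we obtain in every dimension
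\[
\E\Big\|\sum_a z_aY_a\Big\|_{\Lip}^2\leq(\E\|Z\|_{\Lip}^2+\eta)\|\bz\|_2^2+C_\eta\|\bz\|_\infty^2.
\]
Insert this into (\ref{eq-Gamma}), use $\|\mb M\bu\|_2\leq1$ and Lemma \ref{lem-gap}(b), and choose $\epsilon$ with $C_\eta\epsilon\leq\eta$.
\end{proof}

\begin{lemma}\label{lem-max}
For absolutely continuous probability measures $\mu_1,\dots,\mu_K$ on $\R$ and every finite family $(\beta_i)$,
\[
\sum_i\max_{k\leq K}\int(\psi_{\beta_i}')^2\,d\mu_k\leq\frac K{\gamma_K}\,\E\Big\|\sum_i\xi_i\beta_i\Big\|_{\Lip}^2.
\]
\end{lemma}

\begin{proof}
Partition the indices into sets $I_1,\dots,I_K$ according to where the maximum is attained. Choose points $t_k$ other than knots such that
\[
\sigma_k^2:=\sum_{i\in I_k}\psi_{\beta_i}'(t_k)^2\geq\sum_{i\in I_k}\int(\psi_{\beta_i}')^2\,d\mu_k.
\]
The variables $X_k=\sum_{i\in I_k}\xi_i\psi_{\beta_i}'(t_k)$ are independent $N(0,\sigma_k^2)$.

For each $k$, multiply all $\xi_i$ with $i\in I_k$ by a common independent random sign. This preserves their joint law. Condition on $(\xi_i)$, and bound the Lipschitz norm below by the absolute derivative at the point $t_k$ for which $X_k^2$ is largest. Averaging its square over the signs removes the cross terms, so
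\[
\E\Big\|\sum_i\xi_i\beta_i\Big\|_{\Lip}^2\geq\E\max_k X_k^2=\E\max_k\sigma_k^2\xi_k^2.
\]
The last expression is convex and symmetric in $(\sigma_1^2,\dots,\sigma_K^2)$. It is therefore at least $\gamma_K\sum_k\sigma_k^2/K$.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Proposition \ref{prop-lip}]
The number $\rho^*(\bPsi)$ is the largest Lipschitz constant of $\bu^\top\bPsi$ over unit vectors $\bu$. Up to a constant, this function is $\sum_j\psi_{\beta_j}(h_j)$ with $\beta_j=\mb A_j^\top\bu$. By Cauchy--Schwarz, its Lipschitz constant is at most $(\sum_j\|\beta_j\|_{\Lip}^2)^{1/2}$. Away from the knots its gradient is $(\psi_{\beta_j}'(h_j))_j$. Choosing each $h_j$ separately brings the norm of the gradient arbitrarily close to this value.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop-sdp}]
\textbf{Step 1: finitely many chords.} The vectors $\{\bg(x)-\bg(t)\}/(x-t)$, $x\neq t$, lie in the Euclidean ball of radius $c$. Fix a small rational $\epsilon>0$ and a finite rational $\epsilon$-net $\cZ$ of that ball. Let $\cZ_t$ consist of the points of $\cZ$ within distance $\epsilon$ of one of these vectors. By the Tarski--Seidenberg theorem, the condition $\mb s\in\cZ_t$ is, for each $\mb s\in\cZ$, a fixed Boolean combination of polynomial inequalities in $t$ with rational coefficients. Hence $\cZ_t$ can be found in polynomial time for rational $t$.

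Put $\cZ_t'=\cZ_t+\{-\epsilon,\epsilon\}^b$ and $|\beta|_t'=\max_{\mb s\in\cZ_t'}|\beta^\top\mb s|$. Then
\[
|\beta|_t\leq|\beta|_t'\leq|\beta|_t+2\epsilon\|\beta\|_1.
\]
Fix $\theta_1\in(\kappa_0,\theta)$. By equivalence of norms on $\R^b$, $\sum_i\|\beta_i\|_1^2$ is at most a constant times $\E\|\sum_i\xi_i\beta_i\|_{\Lip}^2$. Minkowski's inequality then shows that, for small enough $\epsilon$,
\begin{equation}\label{eq-cotype}
\sum_i(|\beta_i|_t')^2\leq\theta_1^2\,\E\Big\|\sum_i\xi_i\beta_i\Big\|_{\Lip}^2\qquad\text{for all }t\text{ and }(\beta_i).
\end{equation}

\textbf{Step 2: the semidefinite program.} Let $\lambda^*$ be the minimum of $\lambda$ subject to
\[
\sum_j\mb Q_j\preceq\lambda\mb I,\qquad \mb Q_j\succeq\mb A_j\mb s\mb s^\top\mb A_j^\top\quad(j\leq d,\ \mb s\in\cZ_{z_j}').
\]
For a feasible point and a unit vector $\bu$,
\[
|\bu^\top\{\bPsi(\bh)-\bPsi(\bz)\}|\leq\sum_j|\mb A_j^\top\bu|_{z_j}|h_j-z_j|\leq\Big(\sum_j\bu^\top\mb Q_j\bu\Big)^{1/2}\|\bh-\bz\|_2.
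\]
So every $r\geq\sqrt{\lambda^*}$ satisfies the required inequality.

\textbf{Step 3: its value.} The program is strictly feasible. By duality there are matrices $\mb Z_{j,\mb s}\succeq0$ and a matrix $\mb Z$ of trace one such that $\sum_{\mb s}\mb Z_{j,\mb s}=\mb Z$ for every $j$ and
\[
\lambda^*=\sum_{j,\mb s}\mb s^\top\mb A_j^\top\mb Z_{j,\mb s}\mb A_j\mb s.
\]
Fix $j$ and write $\mb Z_{j,\mb s}=\sum_i\mb v_{\mb s,i}\mb v_{\mb s,i}^\top$. The vector $\sum_{\mb s,i}\xi_{\mb s,i}\mb v_{\mb s,i}$ has the law of $\mb v\sim N(0,\mb Z)$. By (\ref{eq-cotype}), the terms with index $j$ sum to at most
\[
\sum_{\mb s,i}\big(|\mb A_j^\top\mb v_{\mb s,i}|_{z_j}'\big)^2\leq\theta_1^2\,\E\|\mb A_j^\top\mb v\|_{\Lip}^2.
\]
Summing over $j$ and applying Proposition \ref{prop-lip} gives $\lambda^*\leq\theta_1^2\rho^*(\bPsi)^2\,\E\|\mb v\|_2^2=\theta_1^2\rho^*(\bPsi)^2$.

Finally, let $\mu=\max_{j,\mb s}\|\mb A_j\mb s\|_2^2$, so that $\mu\leq\lambda^*\leq d\mu$. If $\mu=0$, return $0$. Otherwise add the constraint $\lambda\leq4d\mu$. The feasible set is then bounded and contains a ball around $\mb Q_j=2\mu\mb I$, $\lambda=3d\mu$, and both radii are within polynomial factors of $\mu$. The ellipsoid method finds $\lambda^*$ to any fixed relative accuracy in polynomial time. We return a rational $r$ between $\sqrt{\lambda^*}$ and $(\theta/\theta_1)\sqrt{\lambda^*}$.
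\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-upper}]
The letter $C$ denotes constants depending only on $\bg$, $\theta$ and $\delta$.

\textbf{Step 1: the algorithm.} For each $i$, compute a rounded forward pass $\bz_{i,0}=\bx_i,\bz_{i,1},\dots,\bz_{i,L}$ with
\[
\|\bz_{i,l}-\bPsi_l(\bz_{i,l-1})\|_2\leq\tau.
\]
Let $\rho_l$ be the largest output of Proposition \ref{prop-sdp} for $\bPsi_l$ at the anchors $\mb 0,\bz_{1,l-1},\dots,\bz_{n,l-1}$. Then $\cC(f;\boldsymbol\rho)\leq\cC_\theta(f)$.

Nonzero coefficients have magnitude between $2^{-N}$ and $2^N$, so $\rho_l\leq2^{CN}$. If $\bPsi_l$ is constant, then $\rho_l=0$. Otherwise $\rho_l\geq2^{-CN}$, because $\mb 0$ is an anchor and $|\cdot|_0$ is a norm. Thus $B_l$, $w_l$ and $1+H_l$ are each zero or between $2^{-CN^2}$ and $2^{CN^2}$. We can therefore fix $\tau=2^{-CN^2}/n$ in advance so that $2\tau\sum_lw_l\leq1/n$, and all the numbers computed have polynomial length.

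It remains to prove that, with probability at least $1-\delta$, every network satisfies
\begin{equation}\label{eq-posthoc}
R(f)-R_n(f)\leq C\{\cC(f;\boldsymbol\rho)+\sqrt L\}\log^{3/2}(nN)/\sqrt n.
\end{equation}
The algorithm outputs a rational number between the right side and twice the right side.

\textbf{Step 2: an auxiliary loss.} A \emph{profile} $\pi$ consists of a depth $L$, the hidden widths, and numbers $\bar B_l,\bar w_l,\bar H_l\in\{0\}\cup2^{\mathbb Z}$ for $1\leq l\leq L$. Put $\bar H_0=D$. Let $\mathcal M_\pi$ be the class of networks of this shape, with real coefficients, such that $B_l\leq\bar B_l$. Let $N_\pi$ be their number of coefficients. For $f\in\mathcal M_\pi$, define
\[
\ell_\pi(f;\bx,y)=\max\Big\{0,\ \sup\Big[\cL(\bh_L,y)-\sum_{l=1}^L\bar w_l\|\bh_l-\bPsi_l(\bh_{l-1})\|_2\Big]\Big\},
\]
where the supremum is over sequences with $\bh_0=\bx$ and $\|\bh_l\|_2\leq\bar H_l$. This function takes values in $[0,1]$. Since $\bg(0)=\mb 0$, for $\|\bx\|_2\leq D$ we have
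\begin{equation}\label{eq-param}
|\ell_\pi(f;\bx,y)-\ell_\pi(f';\bx,y)|\leq\sum_l\bar w_l(1+c\bar H_{l-1})\|\mb B_l-\mb B_l'\|_2.
\end{equation}

Put $\alpha_l=\bar B_l\bar w_l(1+c\bar H_{l-1})$ and $\bar\cC=(\sum_l\alpha_l^{2/3})^{3/2}$. Given $\epsilon>0$, let $k_l=\alpha_l^{2/3}\bar\cC^{4/3}/\epsilon^2$. If $\alpha_l=0$, replace $\mb B_l$ by zero. Otherwise round its entries toward zero to multiples of $\bar B_l/k_l$. The rounding error has $l_\infty$ norm at most $\bar B_l/k_l$ and $l_1$ norm at most $\bar B_l$, so its Frobenius norm is at most $\bar B_l/\sqrt{k_l}$. There are at most $(2N_\pi+1)^{k_l}$ rounded matrices, since each is $\bar B_l/k_l$ times an integer matrix of $l_1$ norm at most $k_l$.

By (\ref{eq-param}), the rounding changes $\ell_\pi$ by at most $\sum_{\alpha_l>0}\alpha_l/\sqrt{k_l}\leq\epsilon$. The class $\{\ell_\pi(f;\cdot):f\in\mathcal M_\pi\}$ therefore has supremum-norm entropy at most $\bar\cC^2\epsilon^{-2}\log(2N_\pi+1)$ at scale $\epsilon$. Apply Dudley's entropy integral, truncated at $1/(2n)$, and the Rademacher bound for $[0,1]$-valued classes \cite[Theorem 3.3]{mrt}. With probability at least $1-\delta_\pi$, every $f\in\mathcal M_\pi$ satisfies
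\begin{equation}\label{eq-profile}
\E\,\ell_\pi(f;\bx,y)-\frac1n\sum_i\ell_\pi(f;\bx_i,y_i)\leq C\,\frac{1+\bar\cC\sqrt{\log(2N_\pi+1)}\,\log(2n)+\sqrt{\log(1/\delta_\pi)}}{\sqrt n}.
\end{equation}

Give a depth or width $k$, or a value $2^k$, the weight $(|k|+3)^{-2}$, and give the value $0$ the weight $1/4$. Let $\delta_\pi$ be $\delta$ times the product of the weights of the entries of $\pi$. Since $\sum_{k\in\mathbb Z}(|k|+3)^{-2}<3/4$, we have $\sum_\pi\delta_\pi\leq\delta$. So (\ref{eq-profile}) holds for all profiles at once with probability at least $1-\delta$.

\textbf{Step 3: comparison with the true loss.} Given $f$, choose $\pi$ by rounding $B_l$, $w_l$ and $1+H_l$ up to $\bar B_l$, $\bar w_l$ and $\bar H_l$. Then $f\in\mathcal M_\pi$, $N_\pi\leq N$ and $\bar\cC\leq C\,\cC(f;\boldsymbol\rho)$. By Step 1, $\log(1/\delta_\pi)\leq CL\log N$.

The anchor $\mb 0$ gives $\|\bPsi_l(\bh)\|_2\leq\|\mb a_l\|_2+\rho_l\|\bh\|_2$. For every $\|\bx\|_2\leq D$, the exact forward pass is therefore admissible in the supremum defining $\ell_\pi$. Thus $\E\,\ell_\pi(f;\bx,y)\geq R(f)$.

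For any sequence with $\bh_0=\bx_i$, the anchor $\bz_{i,l-1}$ gives
\[
\|\bh_l-\bz_{i,l}\|_2\leq\|\bh_l-\bPsi_l(\bh_{l-1})\|_2+\rho_l\|\bh_{l-1}-\bz_{i,l-1}\|_2+\tau.
\]
Iterate this for the given sequence and also for the exact forward pass. The triangle inequality yields
\[
\|\bh_L-f(\bx_i)\|_2\leq\sum_lw_l\|\bh_l-\bPsi_l(\bh_{l-1})\|_2+2\tau\sum_lw_l.
\]
As the loss is $1$-Lipschitz and $w_l\leq\bar w_l$, it follows that $\ell_\pi(f;\bx_i,y_i)\leq\cL(f(\bx_i),y_i)+1/n$. Now (\ref{eq-profile}) implies (\ref{eq-posthoc}).

The same argument with $\rho_l=\rho^*(\bPsi_l)$ proves the assertion about $\theta=1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop-fixed}]
\textbf{Step 1: a centered pair of random variables.} By the definition of $\kappa_0$, there are $t$, finitely many vectors $\beta_i$ and numbers $s_i\neq0$ such that
\begin{equation}\label{eq-choice}
\sum_i\lambda_i^2>\theta^2\,\E\Big\|\sum_i\xi_i\beta_i\Big\|_{\Lip}^2,\qquad \lambda_i=\frac{\beta_i^\top\{\bg(t+s_i)-\bg(t)\}}{s_i}.
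\end{equation}
By continuity we may take all of them rational, and then the $\lambda_i$ are rational. Discard the indices with $\lambda_i=0$. By Jensen's inequality this does not increase the right side.

Put $\mb y_i=(s_i/\lambda_i)\beta_i$ and $p_i=c_1\lambda_i^2/s_i^2$, where $c_1$ is chosen so that $\sum_ip_i=1$. For a small rational $\zeta>0$, define a random pair $(X,Y)$ in $\R\times\R^b$. It equals $(s_i,\mb y_i)$ with probability $\zeta p_i$, and it equals
\[
-\frac{\zeta}{1-\zeta}\sum_ip_i(s_i,\mb y_i)
\]
with probability $1-\zeta$. Both $X$ and $Y$ are centered. The last atom has size $O(\zeta)$ and $\bg$ is Lipschitz, so as $\zeta\to0$,
\begin{gather*}
\E X^2=\zeta c_1\sum_i\lambda_i^2+O(\zeta^2),\qquad \E YY^\top=\zeta c_1\sum_i\beta_i\beta_i^\top+O(\zeta^2),\\
\chi:=\E\,Y^\top\{\bg(t+X)-\bg(t)\}=\zeta c_1\sum_i\lambda_i^2+O(\zeta^2).
\end{gather*}
Let $Z$ be centered Gaussian with the covariance of $Y$. The quantity $\E\|Z\|_{\Lip}^2$ is continuous and homogeneous of degree one in that covariance. By (\ref{eq-choice}), we can fix $\zeta$ and then $\eta>0$ so that $\chi>0$ and
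\[
q^2:=\theta^2\,\E X^2\,(\E\|Z\|_{\Lip}^2+2\eta)/\chi^2<1.
\]
The values and probabilities of $(X,Y)$ are rational. So $\chi$ is rational, and we can realize the pair on a finite set $\Omega$ with the uniform measure. None of these choices depends on $\varphi$.

\textbf{Step 2: the layers.} Take $V,\Sigma,\mb M,\bGamma$ from Lemma \ref{lem-layer}. Let $d=|V\times\Omega^\Sigma|$, $k=|V\times\Sigma|$ and $\mb t=(t,\dots,t)$, and fix $v_0\in V$. Define
\[
(\mb W\bu)_{v,\omega}=\sum_au_{v,a}X(\omega_a),\qquad \bTheta(\bh)=\mb t+\chi^{-1}\mb W\mb M\bGamma(\bh),\qquad \Xi(\bh)=\chi^{-1}\sum_a\bGamma(\bh)_{v_0,a}.
\]
Both maps have the form (\ref{eq-layer}) with rational coefficients, and they can be written down in polynomial time. Since $\bGamma(\mb t)=\mb 0$, we have $\bTheta(\mb t)=\mb t$ and $\Xi(\mb t)=0$.

Suppose $\varphi$ is satisfiable. Take $\mb e=\mb e_\sigma$ from Lemma \ref{lem-gap}(a) and $\bh=\mb t+\mb W\mb e$, so that $h_{v,\omega}=t+X(\omega_{\sigma(v)})$. For $a=\sigma(v)$ we get $\bGamma(\bh)_{v,a}=\chi$. For $a\neq\sigma(v)$ we get $\bGamma(\bh)_{v,a}=0$, because $Y(\omega_a)$ is centered and independent of $\omega_{\sigma(v)}$. Thus $\bGamma(\bh)=\chi\mb e$, and $\mb M\mb e=\mb e$ gives (a).

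Since $X$ is centered, $\mb W^\top\mb W=|\Omega^\Sigma|\,\E X^2\cdot\mb I$. If $\varphi$ is unsatisfiable, Lemma \ref{lem-layer} gives
\[
\rho^*(\bTheta)^2=\chi^{-2}\,\E X^2\,|\Omega^\Sigma|\,\rho^*(\mb M\bGamma)^2\leq q^2/\theta^2,
\]
which is (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-lower}]
Let $\varphi$ be a sufficiently long formula, of length $|\varphi|$, and apply Proposition \ref{prop-fixed}. We take $n=|\varphi|^{A_1}$ and $L=A_2\lceil\log_2n\rceil$, for positive integer constants $A_1,A_2$ fixed in Step 2.

\textbf{Step 1: distributions and networks.} Put $J=10n$, and let $\nu$ be the least integer with $2^\nu\geq10Jk$. Fix a rational $x_*$ with $g_1(x_*)\neq0$. Given masks $\mb r=(\mb r_1,\dots,\mb r_J)$ with $\mb r_j\in\{0,\dots,2^\nu-1\}^k$, define
\[
\bx^{(j)}=x_*\cdot\big(\text{the $j$th unit vector of }\R^J,\ \text{the binary digits of }\mb r_j\big)\in\R^{J+k\nu}.
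\]
Let $P_{\mb r}$ be uniform on the $J$ pairs $(\bx^{(j)},0)$, and let $D=\lceil|x_*|\rceil(1+k\nu)$.

The function $g_1/g_1(x_*)$ maps $0$ to $0$ and $x_*$ to $1$. A layer can therefore compute any affine function of the encoded bits. For a table $\mb T=(\mb T_1,\dots,\mb T_J)$ of integer vectors, let $\boldsymbol\Phi_{\mb T}$ be the resulting layer with intercept $\mb t$ and
\[
\boldsymbol\Phi_{\mb T}(\bx^{(j)})=\mb t+\mb W(\mb r_j-\mb T_j).
\]
It recovers $\mb r_j$ from the digits and selects $\mb T_j$ with the unit vector, so its coefficients depend only on $\varphi$ and $\mb T$. Define the network
\[
f_{\mb T}=\Xi\circ\underbrace{\bTheta\circ\cdots\circ\bTheta}_{L-2}\circ\,\boldsymbol\Phi_{\mb T}.
\]
Consider the following randomized polynomial-time test. Draw $\mb r$ uniformly, draw $S\sim P_{\mb r}^n$, set $\mb T=\mb r$, and accept if $U(f_{\mb T},S,D)\geq0.9$. The network $f_{\mb r}$ vanishes at every $\bx^{(j)}$, so its empirical risk is zero.

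\textbf{Step 2: unsatisfiable formulas.} We estimate $\cC_\theta(f_{\mb r})$. There is a constant $C$, independent of $A_1$ and $A_2$, such that $Q=|\varphi|^C$ bounds $\theta\rho^*(\Xi)$, all the $\|\mb a_l\|_2/(1-q)$, and $B_l$ for $l\geq2$. Since $n\geq|\varphi|$, we may also assume that $B_1,D,H_1\leq n^C$. Proposition \ref{prop-fixed}(b) gives
\[
H_l\leq Q+q^{l-1}n^C\quad(1\leq l\leq L-1),\qquad w_l\leq Qq^{L-1-l}\quad(1\leq l\leq L).
\]
As $Q\leq n^C$, it follows for every $l$ that
\[
B_l(1+H_{l-1})w_l\leq2Q^3q^{L-1-l}+2n^{3C}q^{L-3}.
\]
Choose $A_2$ so that the second term is at most $1/n$. Summing the $2/3$ powers gives $\cC_\theta(f_{\mb r})=O(Q^3)$. Now choose $A_1>3C/\eta$. For a suitable constant $A$ and all sufficiently long unsatisfiable $\varphi$, every input produced by the test satisfies (\ref{eq-hard}).

\textbf{Step 3: satisfiable formulas.} Take $\mb e$ from Proposition \ref{prop-fixed}(a), and let $I$ be the set of indices $j$ that occur in $S$. Define a second table by
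\[
\mb T_j'=\mb r_j\quad(j\in I),\qquad \mb T_j'=\mb r_j-\mb e\quad(j\notin I).
\]
Then $f_{\mb T'}(\bx^{(j)})$ equals $0$ for $j\in I$ and $1$ for $j\notin I$. Under $P_{\mb r}$ we thus have $R_n(f_{\mb T'})=0$ and $R(f_{\mb T'})\geq1-n/J=0.9$. For each fixed $\mb r$, the map $S\mapsto f_{\mb T'}$ is a rule to which the validity of $U$ applies. Averaging over $\mb r$ gives
\[
\Pr\{U(f_{\mb T'},S,D)\geq0.9\}\geq1-\delta\geq0.9.
\]
Conditionally on $S$, the masks $\mb r_j$ with $j\notin I$ are still independent and uniform. Shifting one coordinate by $1$ changes its law by $2^{-\nu}$ in total variation. The laws of $(\mb T',S)$ and $(\mb r,S)$ are therefore within distance $Jk2^{-\nu}\leq0.1$. Hence the test accepts with probability at least $0.8$, although it never uses $\mb e$.

If the conclusion of the theorem fails for $U$, then by Step 2 the test accepts every sufficiently long unsatisfiable formula with probability at most $1/2$. Repeating the test then decides satisfiability with bounded error, so $\mathrm{NP}\subseteq\mathrm{BPP}$.
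\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-layer}]
For $\theta>\kappa$, repeat the proof of Proposition \ref{prop-sdp} with the fixed set $\bigcup_t\cZ_t'$ in place of every $\cZ_t'$. This replaces $|\cdot|_t$ by $\|\cdot\|_{\Lip}$ and $\kappa_0$ by $\kappa$. The output $r$ then works for all anchors, so $\rho^*\leq r\leq\theta\rho^*$.

For $\theta<\kappa$, choose rational vectors $\beta_i$ with $\sum_i\|\beta_i\|_{\Lip}^2>\theta^2\E\|\sum_i\xi_i\beta_i\|_{\Lip}^2$. Let $Y$ be uniform on the list of vectors $\pm\beta_i$. Then $\E\|Y\|_{\Lip}^2>\theta^2(\E\|Z\|_{\Lip}^2+2\eta)$ for some $\eta>0$. By Lemma \ref{lem-layer} with $t=0$, a factor-$\theta$ approximation of $\rho^*(\mb M\bGamma)$ decides whether $\varphi$ is satisfiable.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-spline}]
The ratios in (\ref{eq-kappa}) are invariant under affine changes of the variable, so we take the interval to be $[0,G]$ with unit cells. The derivatives $\psi_\beta'$ are the splines of degree $p-1$ on $[0,G]$, extended by zero. Expansion in Legendre polynomials shows that, on each unit cell $\Delta$,
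\begin{equation}\label{eq-cell}
\operatorname*{ess\,sup}_\Delta\,(\psi_\beta')^2\leq p^2\int_\Delta(\psi_\beta')^2.
\end{equation}
The cardinal B-splines of degree $p-1$ are nonnegative and sum to one. Each has integral one and is supported on $p$ cells.

\textbf{Step 1: the constant $\kappa$.} Apply (\ref{eq-cell}) and Lemma \ref{lem-max} to the uniform measures on the $G$ cells. This gives $\kappa^2\leq p^2G/\gamma_G$. Conversely, take as derivatives $K=\lfloor G/p\rfloor$ B-splines with nonoverlapping supports, scaled to have supremum one. Then $\|\sum_k\xi_k\beta_k\|_{\Lip}=\max_k|\xi_k|$, so $\kappa^2\geq K/\gamma_K$. The two estimates have the stated order, and they coincide when $p=1$.

\textbf{Step 2: the upper bound on $\kappa_0$.} Projecting both ends of a chord onto $[0,G]$ preserves its rise and does not increase its run. We may therefore assume $t,x\in[0,G]$. Let $\mu_0$ be uniform on a cell containing $t$ together with its two neighbors. For $1\leq k\leq\lceil\log_2G\rceil$, let $\mu_k$ be uniform on $[t-2^k,t+2^k]$.

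If $|x-t|\leq1$, then by (\ref{eq-cell}) the squared slope of the chord is at most $3p^2\int(\psi_\beta')^2d\mu_0$. If $2^{k-1}<|x-t|\leq2^k$, then by Cauchy--Schwarz it is at most $4\int(\psi_\beta')^2d\mu_k$. Lemma \ref{lem-max} gives $\kappa_0^2\leq4p^2K/\gamma_K$ with $K=1+\lceil\log_2G\rceil$.

\textbf{Step 3: the lower bound on $\kappa_0$.} For each integer $k$ with $2p\leq2^k\leq G/2$, let $\psi_{\beta_k}'$ be the sum of the $2^k-p+1$ B-splines supported in $[2^k,2^{k+1}]$. The chord from $0$ to $2^{k+1}$ shows that $|\beta_k|_0\geq1/4$. These derivatives take values in $[0,1]$ and have nonoverlapping supports, so $\|\sum_k\xi_k\beta_k\|_{\Lip}\leq\max_k|\xi_k|$. Hence $\kappa_0^2\geq K'/(16\gamma_{K'})$ with $K'=\log_2G-O_p(1)$. Together with Step 2, this gives $\kappa_0^2\asymp\log G/\log\log G$.

\textbf{Step 4: two basis functions.} For the basis $(x,\max\{x,0\})$, both $|\beta|_0$ and $\|\beta\|_{\Lip}$ equal the larger absolute value of the two slopes of $\psi_\beta$. So $\kappa_0=\kappa$, and the argument of Step 1 gives $\kappa^2=2/\gamma_2$. Finally, $\xi_1-\xi_2$ and $\xi_1+\xi_2$ are independent, whence
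\[
\gamma_2=1+\tfrac12\,\E|\xi_1-\xi_2|\;\E|\xi_1+\xi_2|=1+\frac2\pi.\qedhere
\]
\end{proof}

\end{document}
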